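\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Ree}{\operatorname{Re}}

\begin{document}

\title{Minimax Rates for Dimension-Free Prediction of Linear Dynamical Systems via Kernel-Section Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online prediction of a linear dynamical system of unrestricted hidden dimension whose spectrum lies in a given compact subset $K$ of the unit disk. For spectra avoiding a sector of half-angle $\delta$, Marsden \& Hazan (2026) bounded the cumulative square loss by $O(\delta^{-4}\ln^2T)$ and left open the gap to a lower bound of order $\delta^{-1}$. We close this gap. Up to absolute constants, the minimax loss is $Y^2\min\{T,\delta^{-2}\ln(1+\delta^2M^2/Y^2)\}$, where $Y$ bounds the outputs and $M$ measures the size of the system.

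The method, stated for sections of the Szeg\H{o} kernel, resembles the subspace reduction of Rokhlin \& Karapetyants (2026). For every $K$, we show that the resulting trade-off between dimension and uniform approximation error is the minimax loss, up to absolute constants. A least-squares forecaster retains the exponent $2$ for several inputs and rounded observations. Finally, for arbitrary observations, we adapt their reduction to identify the minimax regret, up to logarithmic factors, with a packing number of $K$ in the pseudohyperbolic metric.
\end{abstract}

\section{Introduction}

Predicting the output of an unknown linear dynamical system is one of the basic tasks of online learning. If the hidden state has dimension $D$, the Cayley--Hamilton theorem turns this task into linear regression with $O(D)$ features. Bounds that do not involve $D$, called dimension-free, are harder to obtain when the eigenvalues may approach the unit circle. For symmetric transition matrices they were established by spectral filtering \cite{HSZ}. The extension to general matrices in \cite{HLSZZ} depends on $D$. Moreover, it was shown in \cite{SLIP} that $\Omega(T)$ fixed filters are needed over a horizon $T$ once arbitrary complex eigenvalues are admitted.

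For noiseless data, Marsden and Hazan \cite{USP} obtained dimension-free bounds for eigenvalues with small arguments by convolving the outputs with a Chebyshev polynomial. In \cite{MH} they treated single-input systems with spectrum in the wedge
\[
W_\delta=\{re^{i\theta}:\ 0\le r\le1,\ |\theta|\le\pi-\delta\},\qquad 0<\delta<\pi .
\]
They proved that the Vovk--Azoury--Warmuth (VAW) forecaster \cite{Vovk,AW}, run on recent inputs and outputs, has cumulative square loss $O(\delta^{-4}\ln^2T)$. For real spectra their bound is $O(\ln^2T)$. These are the best guarantees known to us. The cyclic-permutation example discussed in \cite{MH} gives a lower bound of order $\delta^{-1}$ only, and closing the polynomial gap is stated there as an open problem.

We solve this problem. Let $Y$ bound the outputs, and let $M$ be the size parameter of the system, defined in Section~2. The minimax loss over runs of at most $T$ rounds satisfies
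\begin{equation}\label{eq:main}
L_T(W_\delta)\asymp Y^2\min\left\{T,\ \frac1{\delta^2}\ln\Bigl(1+\frac{\delta^2M^2}{Y^2}\Bigr)\right\}
\end{equation}
with absolute constants. Thus neither of the known exponents is the correct one, and the loss stays bounded as $T\to\infty$.

Our bounds for exact data parallel, and Section~5 uses, an idea of Rokhlin and Karapetyants \cite{RK}, developed for dynamic regret in a reproducing kernel Hilbert space. They replace the comparator by an element of a finite-dimensional subspace, for instance a span of kernel sections. They then pay separately for the dimension and for the uniform approximation error of the kernel sections; see also \cite{JGR}. This idea applies here because an impulse response is a mixture of Szeg\H{o} kernel sections indexed by the eigenvalues.

Two ingredients make the bounds for exact data sharp. The first is a predictor that pays for the approximation error once, instead of in every round. It uses the Rudin--Shapiro recursion with variable coefficients, which Fournier \cite{Fournier} used to construct bounded analytic functions. Here the coefficients are the prediction errors. The second is a matching lower bound for every spectral set, in which the inputs cancel the predictable part of the output. The decay of one-step prediction errors at a rate given by the capacity of the spectrum is classical for stationary sequences with a known spectral measure \cite{Rosenblatt,BGT}. In our problem the measure is unknown, the inputs are arbitrary, and the outputs must be bounded.

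The remaining sections are arranged in the following way. Section~2 describes the problem and the approximation spaces. In Section~3, we determine the minimax loss for an arbitrary spectral set (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

In Section~4, we deduce \eqref{eq:main}. The forecaster attaining this rate relies on exact observations, so we also give a least-squares forecaster with loss $O(Y^2d\,\delta^{-2}\ln(T(1+M/Y)))$ for $d$ inputs and rounded observations (Theorem~\ref{thm:ridge}).

In Section~5, the observations need not come from a linear system at all. We show that the minimax regret is then governed by a packing number of the spectral set (Theorem~\ref{thm:agnostic}).

\section{Linear systems as mixtures of kernel sections}

Throughout, $K$ is a nonempty compact subset of the closed unit disk, symmetric about the real axis. Also $T\ge2$ and $M,Y>0$. The constants in $O(\cdot)$ and $\asymp$ are absolute unless stated otherwise. A sequence $(h_s)_{s\ge0}$ is identified with the series $\sum_s h_sz^s$, so that convolution is written as a product.

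Consider a real system with scalar input and output:
\[
x_t=Ax_{t-1}+Bu_t,\qquad y_t=Cx_t,\qquad x_{-1}=0 .
\]
Then $y=hu$, where $h_s=CA^sB$. As in \cite{MH}, we assume that $A=S\Lambda S^{-1}$ is diagonalizable over $\mathbb C$. Let $\mathcal S(K,M)$ be the set of impulse responses $h$ of such systems, of any finite dimension, with spectrum in $K$ and
\[
\|S\|_2\|S^{-1}\|_2\|B\|_2\|C\|_2\le M .
\]

In round $t=0,1,\dots$ the learner sees $u_t$, predicts $\hat y_t$, and then sees $y_t$. It knows $K,M,Y,T$ and may randomize. Put
\[
L_T(K)=\inf_{\text{forecasters}}\ \sup\ \mathbb E\sum_{t<T'}(y_t-\hat y_t)^2 .
\]
The supremum is over $T'\le T$, $h\in\mathcal S(K,M)$, and input sequences such that $|u_t|\le1$ and $|y_t|\le Y$ for $t<T'$. We admit shorter runs because the condition $|y_t|\le Y$ becomes more restrictive as the run gets longer. The bound of \cite{MH} covers such runs as well. Runs of prescribed length are considered in Proposition~\ref{prop:impulse}.

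Let $H^2$ be the Hardy space of the disk, with $\|f\|^2=\sum_s|f_s|^2$. Put $k_\lambda(z)=(1-\lambda z)^{-1}$. For $|\lambda|<1$ these are the sections of its reproducing kernel: $\langle f,k_\lambda\rangle=f(\bar\lambda)$. We write $\|\mu\|$ for the total variation of a complex measure.

\begin{lemma}\label{lem:mixture}
(i) Every $h\in\mathcal S(K,M)$ has the form $h=\int_Kk_\lambda\,d\mu(\lambda)$ with $\|\mu\|\le M$.

(ii) For every complex measure $\mu$ on $K$ with $\|\mu\|\le M$, there is $h\in\mathcal S(K,M)$ such that $h_s=\Ree\int\lambda^s\,d\mu$ for all $s<T$.
\end{lemma}

\begin{proof}
(i) We have $h_s=\sum_j(CS)_j(S^{-1}B)_j\lambda_j^s$. The bound on $\|\mu\|$ follows from the Cauchy--Schwarz inequality.

(ii) The vectors $(\Ree\,\omega\lambda^s)_{s<T}$ with $|\omega|=1$ and $\lambda\in K$ form a compact symmetric subset of $\mathbb R^T$. The prescribed vector lies in $M$ times its convex hull. Hence it is a finite sum $\sum_jm_j(\Ree\,\omega_j\lambda_j^s)_{s<T}$ with $m_j\ge0$ and $\sum_j m_j=M$. Let $A$ be block diagonal, with the $j$th block acting on $\mathbb R^2=\mathbb C$ as multiplication by $\lambda_j$. Take $B_j=\sqrt{m_j}\,\omega_j$ and $C_j=\sqrt{m_j}\,\Ree$. Then $A$ is normal, its spectrum lies in $K$, and $\|B\|_2\|C\|_2=M$.
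\end{proof}

For a real monic polynomial $p$ of degree $n$, put $p^*(z)=z^np(1/z)$ and $V_p=\{q/p^*:\deg q<n\}$. If the zeros of $p$ are simple, $V_p$ is the span of the sections $k_\lambda$ at these zeros. For every $\lambda$, the function
\[
q_\lambda(z)=\frac{p^*(z)-p(\lambda)z^n}{1-\lambda z}
\]
is a polynomial of degree less than $n$, and
\begin{equation}\label{eq:split}
k_\lambda=\frac{q_\lambda}{p^*}+p(\lambda)\,\frac{z^nk_\lambda}{p^*}.
\end{equation}
The first term is the element of $V_p$ with the same first $n$ coefficients as $k_\lambda$. Thus $|p(\lambda)|$ plays the part of the power function in \cite{RK}. Its best uniform bound is the Chebyshev number
\[
\mathcal E_n(K)=\min\Bigl\{\max_K|p|:\ p\text{ real and monic},\ \deg p=n\Bigr\}.
\]
By the symmetry of $K$, complex polynomials give the same minimum. Considering $\lambda p$ and $p^2$, we see that
\begin{equation}\label{eq:submult}
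\mathcal E_{n+1}\le\mathcal E_n\le\mathcal E_0=1,\qquad \mathcal E_{2n}\le\mathcal E_n^2 .
\end{equation}

\section{A general minimax theorem via finite-dimensional subspaces}

We will show that $L_T(K)\asymp\Psi_T(K)$, where
\[
\Psi_T(K)=\min\Bigl\{Y^2T,\ \min_{n\ge0}\bigl(Y^2n+M^2\mathcal E_n(K)^2\bigr)\Bigr\}.
\]

\subsection{The upper bound}

By \eqref{eq:split}, the first $n$ coefficients of $h$ determine its component in $V_p$, and the remainder is governed by the measure $p\,d\mu$. The next lemma bounds the total cost of this remainder.

\begin{lemma}\label{lem:recursion}
Let $p$ be real and monic of degree $n$, and put $\Delta=M\max_K|p|$. There is a rule computing $\hat h_s$ from $h_0,\dots,h_{s-1}$ such that
\[
\sum_{s\ge n}(h_s-\hat h_s)^2\le4\Delta^2\qquad\text{for all }h\in\mathcal S(K,M).
\]
\end{lemma}

\begin{proof}
For a real polynomial $q(\lambda)=\sum_jq_j\lambda^j$, put $\ell(q)=\sum_jq_jh_j$. By Lemma~\ref{lem:mixture},
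\begin{equation}\label{eq:functional}
|\ell(q)|\le M\max_K|q|.
\end{equation}
If $\Delta=0$, the equations $\ell(\lambda^{s-n}p)=0$ determine $h_s$ exactly. Assume that $\Delta>0$. Start from $P_n=0$, $Q_n=p$, and for $s\ge n$ set
\[
\hat h_s=\ell(\lambda^s-Q_s),\qquad a_s=\frac{h_s-\hat h_s}{2\Delta},\qquad
P_{s+1}=P_s+a_sQ_s,\qquad Q_{s+1}=\lambda\,(Q_s-a_sP_s).
\]
By induction, $\deg P_s<s$ and $Q_s$ is monic of degree $s$. Hence $\hat h_s$ uses only $h_0,\dots,h_{s-1}$.

Put $X_s=\sum_{n\le j<s}a_j^2$. The definitions give
\[
\ell(Q_s)=2\Delta a_s,\qquad \ell(P_s)=\sum_{n\le j<s}a_j\ell(Q_j)=2\Delta X_s .
\]
For real $a$ and complex $P,Q$ we have
\[
|P+aQ|^2+|Q-aP|^2=(1+a^2)(|P|^2+|Q|^2).
\]
Since $|\lambda|\le1$ on $K$, it follows that $|P_s|^2+|Q_s|^2\le|p|^2e^{X_s}$ on $K$. Applying \eqref{eq:functional} to $Q_s$ and $P_s$, we get
\[
4a_s^2\le e^{X_s},\qquad 2X_s\le e^{X_s/2},\qquad s\ge n.
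\]
Suppose that $X_s\le1$. The first inequality gives $X_{s+1}\le1+e/4<2$. As $e^{x/2}<2x$ on $[1,2]$, the second inequality at $s+1$ gives $X_{s+1}<1$. Since $X_n=0$, we conclude that $\sum_sa_s^2\le1$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $n\ge0$ there is a deterministic forecaster whose cumulative loss on any admissible run, of any length, is at most $Y^2n+4M^2\mathcal E_n(K)^2$. In particular, $L_T(K)\le4\Psi_T(K)$.
\end{theorem}

\begin{proof}
Let $p$ attain $\mathcal E_n(K)$, and let $t_0$ be the first round with $u_{t_0}\ne0$. The earlier outputs vanish, and the learner predicts them exactly. Before round $t_0+s$, it recovers $h_0,\dots,h_{s-1}$ from the triangular system
\[
y_{t_0+j}=\sum_{i\le j}h_iu_{t_0+j-i},\qquad j<s .
\]
If $s<n$, it predicts $0$ and loses at most $Y^2$. If $s\ge n$, it predicts
\[
\hat y_{t_0+s}=\sum_{i<s}h_iu_{t_0+s-i}+\hat h_su_{t_0},
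\]
and the error is $u_{t_0}(h_s-\hat h_s)$. Lemma~\ref{lem:recursion} now gives the first claim. The bound $Y^2T$ is attained by always predicting $0$.
\end{proof}

Once $p$ is given, this forecaster uses $O(t+1)$ arithmetic operations in round $t$.

\subsection{The lower bound}

We use Vaaler's theorem \cite{Vaaler}: the section of $[-1,1]^m$ by any $n$-dimensional linear subspace has $n$-dimensional volume at least $2^n$.

\begin{lemma}\label{lem:volume}
Let $\xi$ be uniformly distributed on a bounded set $\Omega\subset\mathbb R^n$ of volume $|\Omega|>0$. Let each $\hat\xi_s$ be a measurable function of the preceding coordinates of $\xi$ and of independent randomness.

(i) We have $\mathbb E\|\xi-\hat\xi\|_2^2\ge n|\Omega|^{2/n}/(2\pi e)$.

(ii) Let $\Omega=\{\xi\in[-1,1]^n:\|G\xi\|_\infty\le1\}$, where $G$ is a real matrix with $\|G\|_F^2\le n$. Then $\mathbb E\|\xi-\hat\xi\|_2^2\ge n/(\pi e)$.
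\end{lemma}

\begin{proof}
(i) Fix the independent randomness. The triangular map $\xi\mapsto\xi-\hat\xi$ is a bijection that preserves Lebesgue measure, by Fubini's theorem. Hence $\xi-\hat\xi$ has differential entropy $\ln|\Omega|$. A random vector in $\mathbb R^n$ with second moment $v$ has entropy at most $\frac n2\ln(2\pi ev/n)$, and the claim follows.

(ii) The map $\xi\mapsto(\xi,G\xi)$ sends $\Omega$ onto a central section of a cube. It multiplies volumes by $\det(I+G^\top G)^{1/2}$, which is at most $2^{n/2}$ by the inequality of arithmetic and geometric means. Thus $|\Omega|\ge2^{n/2}$, and (i) applies.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $K$ we have $L_T(K)\ge\Psi_T(K)/41000$.
\end{theorem}

\begin{proof}
Rescaling $h$, assume that $Y=1$. Put $\Psi=\Psi_T(K)$ and $n=\lfloor\Psi/2400\rfloor$. Note that $\Psi\le M^2$. If $n=0$, use one round with $u_0=1$ and $h_0=\pm\min\{M,1\}$, with a random sign. The expected loss is at least $\min\{M^2,1\}\ge\Psi/2400$.

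Let $n\ge1$, and put $\tau=\mathcal E_{2n}(K)\le1$. Then $2n\le T$. By \eqref{eq:submult} and the definition of $\Psi$,
\begin{equation}\label{eq:budget}
M^2\tau^4\ge M^2\mathcal E_{4n}(K)^2\ge\Psi-4n\ge48^2n .
\end{equation}
We construct a random admissible run of length $2n$ with expected loss at least $n/(\pi e)$. This suffices, since $n\ge\Psi/4800$ and $4800\pi e<41000$.

\emph{An extremal measure.}
The integral $\int|p|^2d\nu$ is convex in $p$, and affine and continuous in $\nu$. The probability measures on $K$ form a weak-$*$ compact convex set. By the minimax theorem, one of them satisfies $\|p\|_{L_2(\nu)}\ge\tau$ for all real monic $p$ of degree $2n$. Averaging $\nu$ with its reflection in the real axis does not change these norms. So we take $\nu$ symmetric, and inner products of real polynomials are real.

Multiplying by $\lambda^{2n-s}$, we see that the same lower bound holds in every degree $s\le2n$. Hence the monic orthogonal polynomials $\pi_s$ of $\nu$ have norms $\kappa_s\ge\tau$ for $s\le2n$.

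\emph{The unpredictable part.}
For $\xi=(\xi_n,\dots,\xi_{2n-1})\in[-1,1]^n$, put
\[
d\mu_\xi=\sum_{s=n}^{2n-1}\frac{\xi_s}{\kappa_s^2}\,\overline{\pi_s}\,d\nu,\qquad
g_t=\int\lambda^t\,d\mu_\xi=\sum_{s=n}^{2n-1}\frac{\langle\lambda^t,\pi_s\rangle_{L_2(\nu)}}{\kappa_s^2}\,\xi_s .
\]
By the Cauchy--Schwarz inequality, $\|\mu_\xi\|\le\sqrt n/\tau$. By orthogonality, $g_t=0$ for $t<n$. For $n\le t<2n$, the difference $g_t-\xi_t$ depends only on the $\xi_s$ with $s<t$. By Bessel's inequality, each $g_t$ is a linear form in $\xi$ of Euclidean norm at most $1/\tau$.

\emph{The inputs.}
Fix $\lambda_0=a+ib\in K$ and put $f=(k_{\lambda_0}+k_{\bar\lambda_0})/2$. Then
\[
w(z):=\frac1{f(z)}=1-az+\frac{b^2z^2}{1-az}.
\]
Thus $w_0=1$, and $\sum_j|w_j|\le4$ because $b^2\le1-a^2$. Regard $\xi$ as the polynomial $\sum_s\xi_sz^s$, and define
\[
\tilde h=f+g,\qquad \tilde u=w+w\xi-w^2g .
\]
Both $\xi$ and $g$ are divisible by $z^n$, so
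\begin{equation}\label{eq:cancel}
\tilde h\tilde u=1+\xi \pmod{z^{2n}}.
\end{equation}
For $t<n$ we have $\tilde u_t=w_t$. For $n\le t<2n$, the difference $\tilde u_t-w_t$ is a linear form in $\xi$ of norm at most $4+16/\tau\le20/\tau$. The coefficient of $\xi_t$ in this form is $w_0-w_0^2=0$. Hence $\tilde u_t$ depends only on the $\xi_s$ with $s<t$.

Let the rows of $G$ be these $n$ forms multiplied by $\tau/20$. Draw $\xi$ uniformly from the set $\Omega$ of Lemma~\ref{lem:volume}(ii). Then $|\tilde u_t|\le24/\tau$ for all $t<2n$. Set
\[
u=\frac{\tau}{24}\,\tilde u,\qquad h=\frac{24}{\tau}\,\tilde h .
\]
The measure representing $h$ has total variation at most
\[
\frac{24}{\tau}\Bigl(1+\frac{\sqrt n}{\tau}\Bigr)\le\frac{48\sqrt n}{\tau^2}\le M,
\]
by \eqref{eq:budget}. By Lemma~\ref{lem:mixture}(ii), the first $2n$ coefficients of $h$ are exactly those of an element of $\mathcal S(K,M)$. Moreover $|u_t|\le1$, and $|y_t|\le1$ by \eqref{eq:cancel}. So the run is admissible.

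In round $t\ge n$ the outcome is $y_t=\xi_t$. Everything seen before the prediction, including $u_t$, is a function of the preceding coordinates of $\xi$. Lemma~\ref{lem:volume}(ii) completes the proof.
\end{proof}

\section{Spectra with an angular gap}

\subsection{The minimax loss}

We need three classical facts.
\begin{itemize}
\item Every monic polynomial of degree $n$ satisfies $\max_K|p|\ge\operatorname{cap}(K)^n$, where $\operatorname{cap}$ is the logarithmic capacity \cite[Section~5.5]{Ransford}.
\item If $K$ is bounded by a Jordan curve of total rotation $V$, its monic Faber polynomial of degree $n$ is bounded on $K$ by $(V/\pi)\operatorname{cap}(K)^n$ \cite{KP}.
\item The capacity $\gamma$ of $W_\delta$ is given by the following formula, with $x=\delta/\pi$ \cite{CS}:
\[
\ln\frac1\gamma=(1+x)\ln(1+x)+(1-x)\ln(1-x)=\sum_{j\ge1}\frac{x^{2j}}{j(2j-1)} .
\]
\end{itemize}
The boundary of $W_\delta$ has total rotation $(2\pi-2\delta)+\pi+|\pi-2\delta|\le4\pi$. Therefore
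\begin{equation}\label{eq:wedge}
\gamma^n\le\mathcal E_n(W_\delta)\le4\gamma^n,\qquad
\frac{\delta^2}{\pi^2}\le\ln\frac1\gamma\le\frac{\delta^2}{\pi^2}\ln4 .
\end{equation}
An upper bound of this form, also based on Faber polynomials, is used in \cite{MH}.

\begin{theorem}\label{thm:wedge}
Relation \eqref{eq:main} holds for all $\delta\in(0,\pi)$, $M,Y>0$ and $T\ge2$.
\end{theorem}

\begin{proof}
Put $m=M/Y$ and $a=2\ln(1/\gamma)$. Then $a\asymp\delta^2$ and $a<3$. By Theorems~\ref{thm:upper}, \ref{thm:lower} and \eqref{eq:wedge}, it suffices to show that
\[
F:=\min_{n\ge0}\,(n+m^2e^{-an})\asymp a^{-1}\ln(1+am^2).
\]
If $am^2\le1$, the minimum is attained at $n=0$, and both sides are of order $m^2$. If $am^2>1$, minimization over real $n$ gives $F\ge(1+\ln(am^2))/a$. The choice $n=\lceil\ln(am^2)/a\rceil$ gives $F\le(4+\ln(am^2))/a$.
\end{proof}

\begin{remark}
For $n\ge1$ we have $\mathcal E_n([-1,1])=2^{1-n}$, while $\mathcal E_n=1$ for the closed disk $\overline{\mathbb D}$. The same argument gives
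\[
L_T([-1,1])\asymp Y^2\min\{T,\ln(1+M^2/Y^2)\},\qquad L_T(\overline{\mathbb D})\asymp\min\{Y^2T,M^2\}.
\]
The first formula improves the bound $O(\ln^2T)$ of \cite{MH} for real spectra. The second shows that, with one input and exact data, a dimension-free bound needs no angular gap. The effect of the gap is to make the dependence on $M$ logarithmic.
\end{remark}

The lower bound of order $\delta^{-2}$ needs neither specially chosen inputs nor a short run. To show this, we use two standard estimates for the arc $\Gamma=\{e^{i\theta}:|\theta|\le\pi-\delta\}$. Let $\nu_\Gamma$ be the measure $d\theta/2\pi$ restricted to $\Gamma$.

\begin{lemma}\label{lem:arc}
Let $0<\delta\le\pi/2$ and $c=\cos(\delta/2)$. Every monic polynomial $p$ of degree $n$ satisfies
\[
\int|p|^2d\nu_\Gamma\ge\tfrac12c^{2n+1},\qquad \max_{|\lambda|=1}|p|\le e^{n\delta}\max_\Gamma|p| .
\]
\end{lemma}

\begin{proof}
The function $\psi(w)=w(cw+1)/(w+c)$ maps the unit circle into itself. With $w=ie^{i\theta/2}v$, the equation $\psi(w)=e^{i\theta}$ becomes
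\[
cv^2-2\sin(\theta/2)\,v+c=0 .
\]
If $e^{i\theta}\in\Gamma$, both roots have modulus one. Otherwise neither does, and one of them satisfies
\[
0<\ln|v|\le\ln\frac{1+\sin(\delta/2)}{c}=\int_0^{\delta/2}\frac{dx}{\cos x}\le\delta .
\]
In particular, $\psi$ maps the unit circle onto $\Gamma$ and covers it twice.

The function $p(\psi(w))^2\psi'(w)w^{-2n}$ is analytic for $|w|\ge1$ and equals $c^{2n+1}$ at infinity. The mean of its modulus over the unit circle is $2\int|p|^2d\nu_\Gamma$, which proves the first inequality. The second follows from the maximum principle for $p(\psi(w))w^{-n}$ in $|w|\ge1$.
\end{proof}

\begin{proposition}\label{prop:impulse}
Let $n$ be an integer with $1\le n\le\min\{T,\delta^{-2},M^2/Y^2\}$, and let $u=(1,0,0,\dots)$. For every forecaster there is $h\in\mathcal S(W_\delta,M)$ such that $|y_t|\le Y$ for all $t<T$ and the expected loss is at least $Y^2n/30$.
\end{proposition}

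\begin{proof}
Let $Y=1$. Denote by $\pi_s$ and $\kappa_s$ the monic orthogonal polynomials of $\nu_\Gamma$ and their norms. Since $\delta\le1$, we have $c\ge e^{-\delta^2/4}$. Lemma~\ref{lem:arc} then gives $\kappa_s^2\ge\frac12e^{-1/2}>0.3$ for $s<n$.

For $\xi\in[-1,1]^n$ put $d\mu=\sum_{s<n}\xi_s\kappa_s^{-1}\overline{\pi_s}\,d\nu_\Gamma$. Then $\|\mu\|\le\sqrt n\le M$. Write the vector of its first $T$ moments as $y=G\xi$. Bessel's inequality on the circle gives $\|G\xi\|_2\le\|\xi\|_2$, so $\|G\|_F^2\le n$.

Draw $\xi$ as in Lemma~\ref{lem:volume}(ii). Then $|y_t|\le1$ for all $t<T$, and $y$ is the output of a system in the class by Lemma~\ref{lem:mixture}(ii). For $t<n$, the difference $y_t-\kappa_t\xi_t$ depends only on the preceding coordinates. Hence the expected loss is at least $0.3\,n/(\pi e)>n/30$.
\end{proof}

\subsection{Several inputs and rounded observations}

The forecaster of Theorem~\ref{thm:upper} recovers the impulse response by exact deconvolution. This is unstable, and it is not available for several inputs. We now replace it by regression in the subspace $V_p$.

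Let $0<\delta\le\pi/2$, and suppose that
\begin{equation}\label{eq:multi}
y=\sum_{i=1}^dh^{(i)}u^{(i)}+\eta,\qquad h^{(i)}\in\mathcal S(W_\delta,M_i),\qquad\sum_iM_i\le M,
\end{equation}
where $|u^{(i)}_t|\le1$ and $|y_t|\le Y$. Put $H=T(1+M/Y)$, and let $n$ be the least integer with $4\gamma^n\le H^{-4}$. Since $\gamma\ge1/4$ and $H\ge2$, we have
\begin{equation}\label{eq:n}
n\ln(1/\gamma)\le8\ln H,\qquad n\le80\,\delta^{-2}\ln H .
\end{equation}
By \eqref{eq:wedge}, we may fix a real monic $p$ of degree $n$ with $|p|\le H^{-4}$ on $W_\delta$.

Let $v=p^*y$, and let $\varphi_t=(u^{(i)}_{t-j})_{i\le d,\,0\le j<n}\in\mathbb R^{dn}$. Terms with negative indices are zero. Identify $\theta\in\mathbb R^{dn}$ with $d$ polynomials $\theta^{(i)}$ of degree less than $n$. Define the symmetric matrix $\Sigma$ by
\[
\theta^\top\Sigma\theta=\sum_{i=1}^d\frac1{2\pi}\int_0^{2\pi}\frac{|\theta^{(i)}(re^{ix})|^2}{1+|p^*(re^{ix})|^2}\,dx,\qquad r=e^{-1/n}.
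\]
The forecaster computes
\[
\theta_t=\arg\min_\theta\Bigl\{H^{-8}\theta^\top\Sigma\theta+\sum_{s<t}(v_s-\langle\theta,\varphi_s\rangle)^2\Bigr\}
\]
and predicts $\langle\theta_t,\varphi_t\rangle-\sum_{j=1}^np^*_jy_{t-j}$, clipped to $[-Y,Y]$. After initialization, it needs $O(d^2n^2)$ operations per round.

\begin{theorem}\label{thm:ridge}
Assume \eqref{eq:multi} with $|\eta_t|\le YH^{-80/\delta}$. Then this forecaster satisfies
\[
\sum_{t<T}(y_t-\hat y_t)^2\le130\,Y^2dn=O\bigl(Y^2d\,\delta^{-2}\ln H\bigr).
\]
\end{theorem}

\begin{proof}
Let $Y=1$. Each round costs at most $4$, so we may assume that $dn\le T$.

\emph{Approximation error.}
Let $\mu_i$ represent $h^{(i)}$, and put $\theta_*^{(i)}=\int q_\lambda\,d\mu_i$. These polynomials are real, since they consist of the first $n$ terms of $p^*h^{(i)}$. By \eqref{eq:split}, $v_t=\langle\theta_*,\varphi_t\rangle+\zeta_t$, where
\[
|\zeta_t|\le MTH^{-4}+H^{-80/\delta}\sum_j|p^*_j|\le2H^{-3}.
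\]
Here we used \eqref{eq:n} and the bound $\sum_j|p^*_j|\le\sqrt{n+1}\,e^{n\delta}H^{-4}$, which follows from Lemma~\ref{lem:arc} and Parseval's identity. On $|z|=r$ we have $|q_\lambda(z)|\le2n(|p^*(z)|+1)$. Hence $\theta_*^\top\Sigma\theta_*\le8n^2M^2\le8H^2$.

Put $\Sigma_t=H^{-8}\Sigma+\sum_{s<t}\varphi_s\varphi_s^\top$. The objective is nonnegative, and its value at $\theta_*$ exceeds its minimum by $\|\theta_t-\theta_*\|_{\Sigma_t}^2$. Therefore
\[
\|\theta_t-\theta_*\|_{\Sigma_t}^2\le8H^{-6}+4TH^{-6}\le9H^{-5}.
\]
If $\varphi_t^\top\Sigma_t^{-1}\varphi_t\le H$, it follows that $|y_t-\hat y_t|\le2H^{-3}+3H^{-2}\le4H^{-2}$. Together, such rounds cost at most $16TH^{-4}\le2$.

\emph{The number of remaining rounds.}
In each of the remaining rounds, $\det\Sigma_t$ grows by a factor of more than $H$. Since $\Sigma\preceq I$, the trace bound gives $\det\Sigma_T\le(1+T)^{dn}\le H^{2dn}$. We now bound $\det\Sigma_0$ from below.

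Put $\omega(x)=(1+|p^*(re^{ix})|^2)^{-1}$, and let $J$ be the mean of $\ln(1/\omega)$ over $[0,2\pi]$. The $n\times n$ Toeplitz determinant of $\omega$ is the product of the squared norms of its first $n$ monic orthogonal polynomials. Each factor is at least $e^{-J}$, by Jensen's inequality and Jensen's formula. Each diagonal block of $\Sigma$ is this Toeplitz matrix multiplied on both sides by $\operatorname{diag}(r^j)_{j<n}$. Consequently,
\[
\ln\det\Sigma\ge-dn(J+1).
\]

Let $g\ge0$ be the Green function of the complement of $W_\delta$ with pole at infinity. The Bernstein--Walsh inequality \cite[Section~5.5]{Ransford} gives $|p|\le e^{ng}\max_{W_\delta}|p|\le e^{ng}$. The function $g(\lambda)-\ln|\lambda|$ is harmonic for $|\lambda|>1$ and equals $\ln(1/\gamma)$ at infinity. So the mean of $g$ over $|\lambda|=1/r$ is $1/n+\ln(1/\gamma)$. By \eqref{eq:n},
\[
J\le\ln2+2+2n\ln(1/\gamma)\le3+16\ln H .
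\]
Thus $\ln\det\Sigma_0\ge-dn(4+24\ln H)\ge-30\,dn\ln H$. There are therefore at most $32dn$ remaining rounds, and the total loss is at most $128dn+2$.
\end{proof}

\begin{remark}
The analysis in \cite{MH} pays $n$ times the logarithm of the largest coefficient of $p$, and bounds this coefficient by $100^n$. Lemma~\ref{lem:arc} alone would improve their exponent from $4$ to $3$. The matrix $\Sigma$ removes one more factor $\delta^{-1}$, because it charges the mean of $\ln(1+|p^*|^2)$ instead of its maximum. The standard determinant count of rounds with large leverage removes one logarithm.
\end{remark}

\begin{remark}
Theorem~\ref{thm:ridge} requires $O(\delta^{-1}\ln H)$ correct digits in each observation. Precision of order $\delta^{-1}\ln T$ digits is also necessary. Indeed, let $Y=1$, $M=\sqrt T$, $T\ge\pi/\delta$, $\sigma\le1/2$, and $u=(1,0,\dots)$. Write $\mathbb R^T=E\oplus E^\perp$, where $E$ is spanned by the real Fourier modes of the $T$th roots of unity in $\Gamma$. Then $\dim E^\perp\le2\delta T/\pi$.

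Draw $h$ and $\eta$ independently and uniformly from $E\cap[-\frac12,\frac12]^T$ and $E^\perp\cap[-\sigma,\sigma]^T$. By Parseval's identity, $h$ is represented by a measure of total variation at most $M$. Vaaler's theorem and Lemma~\ref{lem:volume}(i) show that the expected loss on $y=h+\eta$ is at least $T(2\sigma)^{4\delta/\pi}/(2\pi e)$. A loss below $\sqrt T$ thus requires $2\sigma\le(2\pi e/\sqrt T)^{\pi/(4\delta)}$.
\end{remark}

\section{Arbitrary observations and packing numbers}

We return to one input, and now let $|u_t|\le1$ and $|y_t|\le Y$ be arbitrary. The minimax regret is
\[
R_T(K)=\inf_{\text{forecasters}}\ \sup_{u,y}\ \Bigl(\mathbb E\sum_{t<T}(y_t-\hat y_t)^2-\inf_{h\in\mathcal S(K,M)}\sum_{t<T}\bigl(y_t-(hu)_t\bigr)^2\Bigr).
\]
Following \cite[Section~6]{RK}, we choose the kernel sections on a net. The appropriate distance is the sine of the angle between $k_a$ and $k_b$, that is, the pseudohyperbolic distance
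\[
\varrho(a,b)=\frac{|a-b|}{|1-\bar ab|}.
\]
Put $\rho=e^{-1/T}$. Let $N_T(K)$ be the largest size of a set $Z\subset\rho K$ whose points have mutual $\varrho$-distances at least $1/2$. As before, $H=T(1+M/Y)$.

We recall the VAW bound \cite[Theorem~11.8]{CL}. With regularization parameter $\alpha$, features of norm at most $X$ in $\mathbb R^m$, and $|y_t|\le Y$, the regret against any vector $\theta$ is at most
\[
\alpha\|\theta\|_2^2+mY^2\ln\bigl(1+TX^2/(\alpha m)\bigr).
\]

\begin{theorem}\label{thm:agnostic}
There are absolute constants $c_1,c_2>0$ such that, for every $K$ and $M\ge Y$,
\[
c_1Y^2\,\frac{N_T(K)}{\ln T}\le R_T(K)\le c_2Y^2N_T(K)\ln^2H .
\]
\end{theorem}

\begin{proof}
Let $Y=1$, and fix a set $Z$ as above of size $N=N_T(K)$. Put
\[
\varphi_t(z)=\sum_{s\le t}\rho^{-s}u_{t-s}z^s .
\]
Then $\|\varphi_t\|\le e\sqrt T$, and $(hu)_t=\langle f,\varphi_t\rangle$ for $f(z)=h(\rho z)=\int k_{\rho\lambda}\,d\mu$.

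\emph{Upper bound.}
Let $m=\lceil3\log_2H\rceil$, and define
\[
\mathcal B(z)=\prod_{a\in Z}\Bigl(\frac{z-\bar a}{1-az}\Bigr)^m,\qquad V=H^2\ominus\mathcal BH^2 .
\]
The space $V$ has dimension $mN$. It is spanned by the sections $k_a$, $a\in Z$, and their derivatives in $a$ of order less than $m$. Such spaces are familiar in system identification \cite{HVW}. The projection of $k_\lambda$ onto $\mathcal BH^2$ is $\overline{\mathcal B(\bar\lambda)}\,\mathcal Bk_\lambda$. By maximality, $Z$ is a $1/2$-net of $\rho K$. Hence
\[
\|(I-\Pi_V)k_\lambda\|=\|k_\lambda\|\prod_{a\in Z}\varrho(\lambda,a)^m\le\sqrt T\,H^{-3},\qquad\lambda\in\rho K .
\]
It follows that $\Ree\langle\Pi_Vf,\Pi_V\varphi_t\rangle$ differs from $(hu)_t$ by at most $eMTH^{-3}\le eH^{-2}$. Since $|y_t-(hu)_t|\le H$, this changes the cumulative loss by $O(1)$.

Run VAW with $\alpha=H^{-2}$ on the $2mN$ real coordinates of $\Pi_V\varphi_t$ in an orthonormal basis of $V$. As $\|\Pi_Vf\|\le M\sqrt T\le H$, the regret is $O(mN\ln H)$.

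\emph{Lower bound.}
Put $e_a=k_a/\|k_a\|$. The disks with centers $\bar a$ and radii $(1-|a|)/8$, $a\in Z$, are disjoint. They lie in $|z|\le1-1/(4T)$. By subharmonicity, every $f$ in the Hardy space satisfies
\begin{equation}\label{eq:bessel}
\sum_{a\in Z}|\langle f,e_a\rangle|^2=\sum_{a\in Z}(1-|a|^2)|f(\bar a)|^2
=O\Bigl(\int_{|z|\le1-1/(4T)}\frac{|f(z)|^2}{1-|z|}\,dx\,dy\Bigr)\le\beta\|f\|^2,
\end{equation}
where $\beta=O(\ln T)$. Taking $f=1$ gives $\sum_a\|k_a\|^{-2}\le\beta$.

For the input we use Rudin--Shapiro polynomials with independent random signs $\epsilon_j$:
\[
P_0=Q_0=1,\qquad P_{j+1}=P_j+\epsilon_jz^{2^j}Q_j,\qquad Q_{j+1}=P_j-\epsilon_jz^{2^j}Q_j .
\]
Let $u=P_j$, where $T\le2^j<2T$. Up to a fixed sign, $u_t$ is the product of the $\epsilon_i$ over the nonzero binary digits of $t$. So the coefficients $u_t=\pm1$ satisfy $\mathbb Eu_su_t=0$ for $s\ne t$. On the unit circle, $|P_j|^2+|Q_j|^2=2^{j+1}\le4T$. Hence the operator $Uf=(\langle f,\varphi_t\rangle)_{t<T}$ has norm at most $2e\sqrt T$. For $a\in Z$,
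\[
\mathbb E\|Uk_a\|_2^2=\sum_{s<T}(T-s)|a/\rho|^{2s}\ge\frac T2\sum_{s\le T/2}|a|^{2s}\ge\frac T2(1-e^{-1})\|k_a\|^2 .
\]
We may therefore fix the signs so that $\sum_a\|Ue_a\|_2^2\ge NT/4$.

Let $F$ be the matrix with columns $Ue_a/(2e\sqrt{\beta T})$. By \eqref{eq:bessel}, its operator norm is at most $1$. Also $\|F\|_F^2\ge N/(16e^2\beta)$. Let the $y_t$ be independent random signs, so that every forecaster has expected loss at least $T$. Let $\mu$ place the mass
\[
\frac{(F^*y)_a}{2e\sqrt{\beta T}\,\|k_a\|}
\]
at the point $a/\rho\in K$, for each $a\in Z$. Since $\|F^*y\|_2\le\sqrt T$, the Cauchy--Schwarz inequality gives $\|\mu\|\le1\le M$. By Lemma~\ref{lem:mixture}(ii), some comparator has predictions $\Ree(FF^*y)$. Its loss is at most
\[
\|y-FF^*y\|_2^2\le T-\|F^*y\|_2^2 .
\]
Taking expectations, we get $R_T(K)\ge\|F\|_F^2\ge N/(16e^2\beta)$.
\end{proof}

\begin{remark}
Both approximation regimes of \cite{RK} have counterparts here. For $K=[-1,1]$ we have $N_T\asymp\ln T$, and the regret is polylogarithmic; this case also follows by running VAW on the filters of \cite{HSZ,SLIP}. Now fix $\alpha>1$, and let
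\[
K_\alpha=\{re^{i\theta}:\ |\theta|\le1,\ 0\le r\le1-|\theta|^\alpha\}.
\]
At distance about $2^{-j}\ge1/T$ from the circle, $\rho K_\alpha$ contains about $2^{j(1-1/\alpha)}$ separated points. The regret is therefore of order $T^{1-1/\alpha}$, up to logarithms and constants depending on $\alpha$.

For $W_\delta$ with $\delta\le\pi/2$, take $Z$ to consist of $\asymp T$ separated points of $\rho\Gamma$. The disks used in \eqref{eq:bessel} then lie in an annulus where $1-|z|\asymp1/T$, so $\beta=O(1)$. This gives $R_T(W_\delta)\asymp Y^2T$ for all $M\ge Y$. Thus the guarantee \eqref{eq:main} has no analogue for arbitrary observations.
\end{remark}

\section{Conclusion}

We applied approximation by kernel sections to the prediction of linear systems of unrestricted hidden dimension. For exact data and one input, the minimax loss is determined, up to absolute constants, by the Chebyshev numbers of the spectral set. For the wedge this gives the exponent $2$ and answers the question of \cite{MH}. The same exponent is attained by least squares with several inputs and rounded data. For arbitrary data, the Chebyshev numbers are replaced by a pseudohyperbolic packing number.

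Some logarithmic factors remain undetermined. We do not know whether $\ln T$ is needed in Theorem~\ref{thm:ridge} for several inputs when $M/Y$ is fixed. Nor do we know whether the factor $\ln(M/Y)$ in \eqref{eq:main} multiplies $\delta^{-2}$ when the outputs must stay bounded over a much longer run. Removing the logarithmic gap in Theorem~\ref{thm:agnostic} is another natural problem.

\end{document}
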